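\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Learning the Best Tapered Smoothing Window Has Minimax Regret of Order $N^{1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the statistical price of learning the entire window of a moving average smoother from the $N$ noisy samples that it smooths. For every signal, the leave-one-out least squares window, with its center weight restored in closed form, has total squared error within $O(\sigma^2N^{1/4})$ of the best symmetric tapered window. We show that no estimator can improve this order. We also find the exact order of the minimax regret at every level of the optimal risk above a constant, for both known and unknown noise variance $\sigma^2$. For bounded signals, we obtain the same exponent, up to logarithms, in an upper bound for weighted nearest neighbor smoothing at arbitrary sampling points.
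\end{abstract}

\section{Introduction}

A weighted moving average estimates each sample of a noisy signal from the samples around it, with weights that decrease with the distance. Its accuracy depends on both the width and the shape of the weight window, and no shape suits all signals. The parabolic window is asymptotically best for twice differentiable signals \cite{epanechnikov}, whereas the Wiener filter of a noisy random walk is a two-sided exponential. It is therefore natural to let the data choose the whole window.

The choice of a single width is well understood, and cross-validation is asymptotically optimal for it under suitable conditions \cite{li,hhm}. For nearest neighbor averages, it adds $O(\sqrt{N\log N})$ to the total squared error over $N$ samples \cite{azadkia}. Sharper bounds are known for ordered smoothers, whose frequency responses are pointwise comparable \cite{kneip,cgk,bellecyang}. These results compete with the best single member of a family. Moreover, rectangular windows are not ordered, since their responses oscillate.

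Less is known about the choice of the shape. The methods in \cite{beran,dalelane} compete with all filters that are monotone in frequency, rather than in time. The methods in \cite{jn,hjno} fit a general filter under structural assumptions on the signal. One can also view a tapered window as a convex combination of rectangles, which makes its selection an instance of stacking or model averaging \cite{breiman,hansenracine}. The general theory of convex aggregation \cite[Proposition 7.2]{bellec} then bounds the excess error by $O(\sqrt{N\log N})$ for bounded signals. Recent refinements and minimax rates for general families of estimators are given in \cite{peng25,peng26}.

Gokcesu and Gokcesu \cite{source} proposed to minimize the leave-one-out squared error over all tapered windows, and showed that this amounts to projecting the origin onto a convex polytope. Their analysis concerns the fit to the observations. It leaves open how well the fitted window recovers the underlying signal, and whether another method could do better.

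We answer both questions. The regret of an estimator is its expected total squared error minus that of the best symmetric tapered window for the signal at hand. Over the signals whose best window has error at most $\rho\sigma^2$, we show that the minimax regret has the order
\begin{align}
\sigma^2\min\{\rho^{1/3},N^{1/4}\}\quad\text{for known }\sigma,\qquad
\sigma^2\left(\rho^{1/3}+\rho^2/N\right)\quad\text{for unknown }\sigma.\label{eq:rates}
\end{align}
This holds for every $\rho$ between a constant and $N$, and the case $\rho=N$ contains all signals. Hence, for known $\sigma$, the excess error per sample is of order $N^{-3/4}$ without any smoothness or boundedness assumption. For $\log^3N\le\rho\le N/2$, the projection of \cite{source} attains the second rate without modification. For $\rho\geq\log^3N$, one shrinkage step makes it attain the first.

Our upper bounds use Maurey's randomization \cite{pisier} at many scales, as in the entropy bounds for convex hulls \cite{ballpajor}, together with code lengths in the manner of \cite{barron}. Our lower bounds use Gaussian priors \cite{pinsker} and the van Trees argument \cite{gilllevit}. Two further steps produce the exponent $1/4$. We show that a nearly optimal window cannot put much mass on widths at which the smoothed signal varies rapidly. We also construct a large family of tapered windows that are Wiener filters.

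\section{Preliminaries}

\subsection{Problem Definition}

Let $N=2K+1\ge3$. We observe
\begin{align}
y_n=f_n+\xi_n,\qquad n\in\{1,\ldots,N\},
\end{align}
where $f\in\mathbb{R}^N$ is arbitrary. The $\xi_n$ are independent and centered, have variance $\sigma^2$, and satisfy $\E\exp(\xi_n^2/(\gamma\sigma)^2)\le2$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $\gamma$. The norm $\|\cdot\|$ is Euclidean.

A window $w=\{w_k\}_{k=-K}^K$ is a probability vector with $w_k=w_{-k}$. As in \cite{source}, it acts cyclically by $(w*y)_n=\sum_kw_ky_{n+k}$. Its loss and risk are
\begin{align}
\ell(w)=\|w*y-f\|^2,\qquad R(w)=\E\,\ell(w)=\|w*f-f\|^2+N\sigma^2\|w\|^2.
\end{align}
Let $v_0$ be the unit mass at $k=0$. For $1\le i\le K$, let $v_i$ be the rectangle that is uniform on $1\le|k|\le i$. We use the classes
\begin{align}
\cU=\{w:w_0\ge w_1\ge\cdots\ge w_K\},\qquad
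\cW=\operatorname{conv}\{v_1,\ldots,v_K\},\qquad
\cV=\operatorname{conv}\{v_0,\ldots,v_K\}.
\end{align}
Thus, $\cU$ contains the tapered windows of all shapes and widths, $\cW$ is the polytope of \cite{source}, and $\cV$ contains both. For a class $\cG$, we write $R_\cG=\inf_{w\in\cG}R(w)$.

\begin{definition}
The regret of an estimator $x=x(y)\in\mathbb{R}^N$ is $\E\|x-f\|^2-R_\cU$.
\end{definition}

We set $\sigma=1$ in the proofs, by scaling. We use the Hanson--Wright inequality \cite{rv} and Hoeffding's inequality in the following combined form. For a fixed matrix $B$, a fixed vector $b$ and $t\ge1$, with probability at least $1-e^{-t}$,
\begin{align}
|\xi^TB\xi-\operatorname{tr}B+b^T\xi|\lesssim\sqrt t\,(\|B\|_F+\|b\|)+t\|B\|_{\mathrm{op}}.\label{eq:HW}
\end{align}

\subsection{Window Design and the Center Weight}

Let $L(w)=\|y-w*y\|^2$. We study the two windows
\begin{align}
\hat w\in\operatorname*{arg\,min}_{w\in\cW}L(w),\qquad
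\hat g=(1-\hat\beta)v_0+\hat\beta\hat w,\qquad
\hat\beta=\min\{1,N\sigma^2/L(\hat w)\}.
\end{align}
The first is the projection of \cite{source}, and it does not use $\sigma$. The second adds a James--Stein type shrinkage step \cite{js}. Both minimize Mallows' criterion \cite{mallows}
\begin{align}
S(w)=L(w)+2N\sigma^2w_0,
\end{align}
the first over $\cW$ and the second over $\cV$. Indeed, $S((1-\beta)v_0+\beta w)=\beta^2L(w)+2N\sigma^2(1-\beta)$ for $w\in\cW$.

The optimal risks of the three classes are related as follows.

\begin{proposition}\label{prop:center}
We have $R_\cU=R_\cV$ and
\begin{align*}
\frac1{R_\cU}=\frac1{R_\cW}+\frac1{N\sigma^2}.
\end{align*}
In particular, $R_\cU\le N\sigma^2$ for every $f$. Moreover, the minimizer $w^*$ of $R$ over $\cW$ satisfies $N\sigma^2w_1^*\le R_\cW$.
\begin{proof}
Write $w^*=\sum_ip_iv_i$, and let $i$ be the smallest index with $p_i>0$. Then $\ip{v_i}{w^*}=w_1^*$. First order optimality gives
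\begin{align*}
R_\cW=\ip{f-v_i*f}{f-w^**f}+N\ip{v_i}{w^*}\ge Nw_1^*,
\end{align*}
since the maps $f\mapsto f-w*f$ are positive semidefinite and commute.

For $w\in\cW$, we have $R((1-\beta)v_0+\beta w)=\beta^2R(w)+N(1-\beta)^2$. This is minimized by $w=w^*$ and $\beta=N/(N+R_\cW)$, with the value $NR_\cW/(N+R_\cW)$. The minimizer belongs to $\cU$, because $\beta w_1^*\le R_\cW/(N+R_\cW)=1-\beta$.
\end{proof}
\end{proposition}

\section{Problem Reformulation}

\subsection{Risk as a Squared Norm}

Let $\Omega=\{2\pi k/N:|k|\le K\}$. In the orthonormal basis $N^{-1/2}(\cos n\omega+\sin n\omega)$, $\omega\in\Omega$, a window acts as multiplication by its response
\begin{align}
\lambda_w(\omega)=\sum_kw_k\cos k\omega\in[-1,1].
\end{align}
We have $\sum_\omega\lambda_w=Nw_0$ and $\sum_\omega\lambda_w\lambda_{w'}=N\ip{w}{w'}$. Let $\theta$, $\eta$ and $z=\theta+\eta$ be the coordinates of $f$, $\xi$ and $y$. Products of functions on $\Omega$ are pointwise. We define
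\begin{align}
\lambda_i=\lambda_{v_i},\qquad u_i=1-\lambda_i\ge0,\qquad a_i=(u_i\theta,\lambda_i)\in\mathbb{R}^{2N}.
\end{align}
These vectors have nonnegative inner products:
\begin{align}
\ip{a_i}{a_k}=\sum_\omega\theta^2u_iu_k+N\ip{v_i}{v_k}\ge0.\label{eq:pos}
\end{align}

Fix a nonempty $I\subseteq\{0,\ldots,K\}$. We identify a probability vector $p$ on $I$ with the window $\sum_ip_iv_i$, and we write $\lambda_p,u_p,a_p$ for the corresponding averages. Then $R(p)=\|a_p\|^2$. Let $p^*$ minimize this risk, and let
\begin{align*}
a_*=a_{p^*},\qquad\lambda_*=\lambda_{p^*},\qquad r=R(p^*),\qquad\cE(p)=R(p)-r.
\end{align*}
Optimality gives, for $i\in I$,
\begin{align}
\ip{a_i-a_*}{a_*}\ge0,\qquad\|a_i-a_*\|\le\|a_i\|,\qquad
\cE(p)=\|a_p-a_*\|^2+2\ip{a_p-a_*}{a_*}.\label{eq:opt}
\end{align}
We use the norm $\|\Delta\|_\theta^2=\sum_\omega(1+\theta^2)\Delta^2$, for which $\|\lambda_p-\lambda_{p'}\|_\theta=\|a_p-a_{p'}\|$. Hence, $\Delta_p=\lambda_p-\lambda_*$ satisfies $\|\Delta_p\|_\theta^2\le\cE(p)$. Expanding the squares, we obtain
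\begin{align}
S(p)-S(p^*)=\cE(p)+Z_1(\Delta_p),\qquad\ell(p)-\ell(p^*)=\cE(p)+Z_2(\Delta_p),\label{eq:Z}
\end{align}
where
\begin{align*}
Z_1(\Delta)&=\sum_\omega\left(\Delta^2-2(1-\lambda_*)\Delta\right)(\eta^2-1+2\theta\eta),\\
Z_2(\Delta)&=\sum_\omega\left[(\Delta^2+2\lambda_*\Delta)(\eta^2-1+2\theta\eta)-2\Delta\theta\eta\right].
\end{align*}

\subsection{Uniform Deviations over the Polytope}

We bound $Z_1$ and $Z_2$ on the whole polytope through the geometry of its vertices.

\begin{definition}
A covering scheme is a deterministic partition of $I$ into blocks $B_1,\ldots,B_J$, together with numbers $V_j>0$ and $\alpha_j\in[1/2,2]$, such that, for every $\epsilon>0$, the set $\{a_i:i\in B_j\}$ contains an $\epsilon$-net of itself with at most $1+(V_j/\epsilon)^{\alpha_j}$ points. With $P_j=\sum_{i\in B_j}p_i$ and $D_j=\max_{i\in B_j}\|a_i\|$, the cost of $p$ is
\begin{align*}
\Phi(p)=\sum_{j=1}^J\left[\log(2+P_jD_j)+(P_jV_j)^{\alpha_j/(1+\alpha_j)}\right].
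\end{align*}
\end{definition}

The scheme may depend on $f$, since it is used only in the analysis.

\begin{lemma}\label{lem:dev}
Fix a covering scheme and $t\ge1$. With probability at least $1-e^{-t}$, for all $p$ and $\nu\in\{1,2\}$,
\begin{align*}
|Z_\nu(\Delta_p)|\lesssim\sqrt{\cE(p)(\Phi(p)+t)}+\Phi(p)+t.
\end{align*}
\begin{proof}
We omit the index $j$ when we work inside one block.

\emph{Step 1: Atoms.} For $l=0,1,\ldots$, take a smallest $2^{1-l}V$-net $T_l$ contained in $\{\lambda_i:i\in B\}$, in the norm $\|\cdot\|_\theta$. Stop when $T_l$ is the whole set. Then $T_0$ is a single point $\lambda_{\mathrm{root}}$, and $|T_l|\le2\cdot2^{\alpha l}$. The atom of level $0$ is $(\lambda_{\mathrm{root}}-\lambda_*)/D$. For $l\ge1$, each $\lambda\in T_l$ gives an atom $2^l(\lambda-\lambda')/V$ of level $l$, where $\lambda'$ is a nearest point of $T_{l-1}$. Using \eqref{eq:opt} at level $0$, every atom $e$ satisfies
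\begin{align}
\|e\|_\infty\le\|e\|_\theta\le4,\qquad
\|e\|_\infty\le\begin{cases}2/D,&l=0,\\2^{l+1}/V,&l\ge1.\end{cases}\label{eq:atom}
\end{align}
By telescoping, $\Delta_p=\sum_ec_ee$ with $c_e\ge0$, where the sum runs over the atoms of all blocks. Within a block, the coefficient of level $0$ is $PD$, and the coefficients of level $l\ge1$ sum to $2^{-l}PV$.

\emph{Step 2: Rounding.} Round the $c_e$ independently to adjacent integers $n_e$ with $\E'n_e=c_e$. Here, $\E'$ and $\operatorname{Var}'$ refer only to this auxiliary randomness. Let $q=\sum_en_ee$. Then $\E'q=\Delta_p$ and $\operatorname{Var}'n_e\le\min\{1,c_e\}$.

In each block, let $k\ge0$ be the least integer with $PV\le2^{(1+\alpha)k}$, and set $\mu_l=2^{(1+\alpha)(k-l)}$. Then $2^{-l}PV\le2^{\alpha l}\mu_l$ and $2^{\alpha k}\lesssim1+(PV)^{\alpha/(1+\alpha)}$. The variances in the block sum to at most $1+\sum_l2^{\alpha l}\min\{2,\mu_l\}\lesssim2^{\alpha k}$. Hence,
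\begin{align}
\sum_e\operatorname{Var}'n_e\lesssim\Phi(p),\qquad\E'\|q\|_\theta^2\lesssim\cE(p)+\Phi(p).\label{eq:var}
\end{align}

A word is a list of nonnegative integers, consisting of one $k$ for each block and one $n_e$ for each atom. Each word determines a function $q$. We put a probability distribution on the words that does not depend on $p$. Independently in each block, $k$ has probability $2^{-k-1}$. Given $k$, the other integers are independent. The integer of level $0$ equals $n$ with probability $1/((n+1)(n+2))$, and those of level $l\geq1$ are geometric on $\{0,1,\ldots\}$ with mean $\mu_l$.

Let $\Lambda$ be minus the logarithm of the probability of a word. For the word obtained by rounding $p$, a block contributes to $\E'\Lambda$ at most
\begin{align*}
k+1+2\log(3+PD)+\sum_{l\ge1}2^{\alpha l}\left[2\log(1+\mu_l)+\mu_l\log(1+1/\mu_l)\right].
\end{align*}
The summand is $O(2^{\alpha l}(1+k-l))$ for $l\le k$, and $O(2^{\alpha k}2^{k-l}(1+l-k))$ for $l>k$. Thus,
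\begin{align}
\E'\Lambda\lesssim\Phi(p).\label{eq:len}
\end{align}

\emph{Step 3: Concentration.} Let $\bar q$ be $q$ clipped pointwise to $[-3,3]$. For a fixed word, $Z_\nu(\bar q)$ has the form in \eqref{eq:HW}, with $\|B\|_F+\|b\|\lesssim\|\bar q\|_\theta\le\|q\|_\theta$ and $\|B\|_{\mathrm{op}}\lesssim1$. We apply \eqref{eq:HW} to each word and each $\nu$ with $t+\Lambda+2$ in place of $t$. We also apply it to $\sum_\omega e^2\eta^2$ for each atom of level $l$, with $t+3l+3+\log J$ in place of $t$. By a union bound, with probability at least $1-\exp(-t)$, all words and atoms satisfy
\begin{align}
|Z_\nu(\bar q)|&\lesssim\sqrt{\Lambda+t}\,\|q\|_\theta+\Lambda+t,\label{eq:words}\\
\sum_\omega(1+\theta^2+\eta^2)e^2&\lesssim1+\|e\|_\infty^2(t+l+\log J).\label{eq:atoms}
\end{align}
This event does not depend on $p$, and we work on it from now on. By \eqref{eq:var}--\eqref{eq:words} and the Cauchy--Schwarz inequality, $|\E'Z_\nu(\bar q)|$ satisfies the claimed bound.

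\emph{Step 4: Removing the rounding and clipping.} Since $|\Delta_p|\le2$, we have, pointwise,
\begin{align*}
|\bar q-\Delta_p|\le|q-\Delta_p|,\qquad|q-\bar q|\le(|q-\Delta_p|-1)_+\le(q-\Delta_p)^2.
\end{align*}
Therefore, both $|\E'\bar q-\Delta_p|$ and $\E'(\bar q-\Delta_p)^2$ are at most $\operatorname{Var}'q=\sum_ee^2\operatorname{Var}'n_e$. Each summand of $Z_\nu$ is a quadratic polynomial in $\Delta(\omega)$ with coefficients $O(1+\theta^2+\eta^2)$. Expanding it at $\Delta_p(\omega)$ and using \eqref{eq:var} and \eqref{eq:atoms}, we get
\begin{align*}
|\E'Z_\nu(\bar q)-Z_\nu(\Delta_p)|\lesssim\Phi(p)+\sum_ec_e\|e\|_\infty^2(t+l+\log J),
\end{align*}
where $l$ is the level of $e$. By \eqref{eq:atom}, the sum of $c_e\|e\|_\infty^2$ over one level of a block is $O(P)$ for $l=0$, and $O(P\min\{2^l/V,V/2^l\})$ for $l\ge1$. Hence, the last sum is at most
\begin{align*}
C\sum_jP_j\left(t+\log J+\log(2+V_j)\right)\lesssim t+\Phi(p).
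\end{align*}
Here we used $\sum_jP_j=1$, $\Phi(p)\geq J\log 2$ and $P\log(2+V)\lesssim1+(PV)^{\alpha/(1+\alpha)}$ for $P\le1$.
\end{proof}
\end{lemma}

The regret analysis now reduces to a deterministic estimate of $\Phi$.

\begin{lemma}\label{lem:oracle}
Suppose that a covering scheme satisfies $\Phi(p)\lesssim\Gamma+\sqrt{\Gamma\cE(p)}$ for all $p$. Let $\hat p$ minimize $S$ over the probability vectors on $I$. For $t\ge1$, with probability at least $1-e^{-t}$,
\begin{align*}
\cE(\hat p)\lesssim\Gamma+t,\qquad\ell(\hat p)-\min_p\ell(p)\lesssim\Gamma+t.
\end{align*}
Consequently, $\E\,\ell(\hat p)\le r+C(\Gamma+1)$.
\begin{proof}
Lemma \ref{lem:dev} and Young's inequality give $|Z_\nu(\Delta_p)|\le\cE(p)/2+\Gamma'$ for all $p$, where $\Gamma'=C(\Gamma+t)$. Since $S(\hat p)\le S(p^*)$, \eqref{eq:Z} yields $\cE(\hat p)\le2\Gamma'$. It then yields $\ell(\hat p)\le\ell(p^*)+4\Gamma'$, as well as $\ell(p)\ge\ell(p^*)-\Gamma'$ for all $p$. Integrating the tail bound gives the last claim.
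\end{proof}
\end{lemma}

\subsection{Frequency Responses}

We need the following properties of the rectangles. Let $\chi_h(\omega)=\min\{1,h^2\omega^2\}$.

\begin{proposition}\label{prop:resp}
The following hold at every $\omega\in\Omega$, for indices in $\{1,\ldots,K\}$.
\begin{itemize}
\item[(a)] $u_i\asymp\chi_i$ and $|\lambda_i|\le\pi/(i|\omega|)$.
\item[(b)] If $h\le i\le k\le2h$, then $|\lambda_i-\lambda_k|\lesssim\chi_h\min\{(k-i)/h,\,1/(h|\omega|)\}$.
\item[(c)] If $i_0<\cdots<i_n\le k$, then $\sum_{s=1}^n(\lambda_{i_s}-\lambda_{i_{s-1}})^2\lesssim\chi_k^2$.
\end{itemize}
\begin{proof}
The case $\omega=0$ is trivial. Otherwise,
\begin{align*}
u_i=\frac1i\sum_{s=1}^i(1-\cos s\omega),\qquad
\lambda_i=\frac1{2i}\left(\frac{\sin((i+1/2)\omega)}{\sin(\omega/2)}-1\right).
\end{align*}
The first formula gives $u_i\asymp i^2\omega^2$ when $i|\omega|\le\pi$. Since $|\sin(\omega/2)|\ge|\omega|/\pi$, the second gives $-\pi/(i|\omega|)\le\lambda_i\le\pi/(2i|\omega|)$. Thus, $1/2\le u_i\le2$ when $i|\omega|>\pi$, and (a) follows.

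Next, $u_k-u_i=k^{-1}\sum_{s=i+1}^k(1-\cos s\omega-u_i)$, and each summand is $O(\chi_h)$. This proves (b) when $h|\omega|\le1$. When $h|\omega|>1$, we combine it with the bound on $|\lambda_i|$ and $|\lambda_k|$.

For (c), consider the $2$-variation of $i\mapsto\lambda_i(\omega)$, i.e., the supremum over increasing sequences of the square root of the sum in (c). It is a seminorm, so it is subadditive over intervals that share an endpoint. A sum of squared increments is at most the largest absolute increment times the sum of the absolute increments. Hence, by (b), the $2$-variation on $[h,2h]$ is $O(\chi_h\min\{1,(h|\omega|)^{-1/2}\})$. These bounds sum to $O(\chi_k)$ over the powers of two $h\le k$.
\end{proof}
\end{proposition}

We also need tapered windows with positive responses.

\begin{proposition}\label{prop:geo}
For every $x>0$, the functions $(1+x\sin^2(\omega/2))^{-1}$ and $(1+x\sin^2(\omega/2))^{-1/4}$ are responses of windows in $\cU$.
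\begin{proof}
Let $\cosh s=1+2/x$, and let $w\in\cU$ be proportional to $\cosh(s(N/2-|k|))$. With $\nabla^2$ the cyclic second difference, $w-(x/4)\nabla^2w$ vanishes at every $k\neq0$ and has sum one. Thus, it equals $v_0$, and $w$ has the first response. The second is a mixture of such responses, by Euler's identity $(1+y)^{-1/4}=\E(1+yU)^{-1}$ for $U\sim\mathrm{Beta}(1/4,3/4)$.
\end{proof}
\end{proposition}

\section{Regret of the Projection}

We build all nets greedily. We scan a block in increasing order, keep its first point, and keep each later point whose distance to the last kept point exceeds $\epsilon$.

\subsection{A Bound for All Signals}

\begin{lemma}\label{lem:global}
For $I=\{0,\ldots,K\}$ and every $f$, the condition of Lemma \ref{lem:oracle} holds with $\Gamma=N^{1/4}$.
\begin{proof}
We use the block $\{0\}$ and the blocks $B_h=[h,2h)\cap I$, where $h\le K$ is a power of two. The block $\{0\}$ has $D=\sqrt N$, and it costs $O(\log N)$ with $V=\alpha=1$.

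Fix $h$, let $P$ be the mass of $p$ on $B_h$, and define
\begin{align*}
\zeta(\omega)=\left(1+c_0h^2\sin^2(\omega/2)\right)^{-1/4}.
\end{align*}
For a small absolute constant $c_0>0$, we have
\begin{align}
\lambda_i\le\zeta^2\ \ (i\in B_h),\qquad
\zeta(1-\zeta)^2\asymp\chi_h^2\min\{1,(h|\omega|)^{-1/2}\},\qquad
\sum_\omega\zeta\lesssim Nh^{-1/2}.\label{eq:zeta}
\end{align}
For the first claim, let $x=h|\omega|$ and use Proposition \ref{prop:resp}(a). If $x\le2\pi$, then $\lambda_i\le1-cx^2\le1-c_0x^2\le\zeta^2$. If $x>2\pi$, then $\lambda_i\le\pi/x\le(1+c_0x^2)^{-1/2}\le\zeta^2$. The other two claims follow from $|\sin(\omega/2)|\asymp|\omega|$.

Let $U_h^2=C\sum_\omega(1+\theta^2)\zeta(1-\zeta)^2$. For a large enough $C$, Proposition \ref{prop:resp}(b) and \eqref{eq:zeta} give
\begin{align*}
\|a_i-a_k\|^2\le U_h^2(|i-k|/h)^{3/2},\qquad i,k\in B_h.
\end{align*}
Hence, the greedy $\epsilon$-net of $B_h$ has at most
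\begin{align}
1+\min\{h,(U_h/\epsilon)^{4/3}\}\label{eq:net}
\end{align}
points.

Although $U_h$ can be arbitrarily large, we claim that
\begin{align}
P^2U_h^2\lesssim\cE(p)+Nh^{-1/2}.\label{eq:key}
\end{align}
To see this, move all the mass of $p$ on $B_h$ to the window with response $\zeta$. By Proposition \ref{prop:geo}, the resulting window lies in $\cV$, so its risk is at least $r$. Its response is $\lambda_p+\delta$, where
\begin{align*}
\delta=\sum_{i\in B_h}p_i(\zeta-\lambda_i)\ge P\zeta(1-\zeta).
\end{align*}
We have $u_p\ge P(1-\zeta^2)\geq P(1-\zeta)$. We also have $u_p\ge\delta$, because responses are at most one. Therefore,
\begin{align*}
u_p^2-(u_p-\delta)^2\ge\delta u_p\ge P^2\zeta(1-\zeta)^2,\qquad(\lambda_p+\delta)^2-\lambda_p^2\le2\delta.
\end{align*}
Since $\sum_\omega\lambda_i=0$ for $i\ge1$, we have $\sum_\omega\delta=P\sum_\omega\zeta$. Thus,
\begin{align*}
r\le R(p)-P^2\sum_\omega\theta^2\zeta(1-\zeta)^2+2\sum_\omega\zeta,
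\end{align*}
which, together with \eqref{eq:zeta}, proves \eqref{eq:key}.

For $h\ge N^{1/4}$, we take $\alpha=4/3$ and $V=U_h$. For $h<N^{1/4}$, we take $\alpha=2/3$ and $V=h^{3/4}U_h$. The latter choice is valid because the minimum in \eqref{eq:net} is at most the geometric mean of its arguments. By \eqref{eq:key},
\begin{align*}
(PV)^{\alpha/(1+\alpha)}\lesssim
\begin{cases}
N^{2/7}h^{-1/7}+\cE(p)^{2/7},&h\ge N^{1/4},\\
(Nh)^{1/5}+h^{3/10}\cE(p)^{1/5},&h<N^{1/4}.
\end{cases}
\end{align*}
Finally, Proposition \ref{prop:resp}(a) gives $Pu_i\lesssim u_p$ for $i\in B_h$. Since $r\le N$, this implies $P^2D^2\lesssim N+\cE(p)$. Summing over the blocks, we obtain
\begin{align*}
\Phi(p)\lesssim N^{1/4}+\cE(p)^{2/7}\log N+N^{3/40}\cE(p)^{1/5}+\log N\log(N+\cE(p))
\lesssim N^{1/4}+\sqrt{N^{1/4}\cE(p)},
\end{align*}
as required.
\end{proof}
\end{lemma}

\subsection{A Bound in Terms of the Optimal Risk}

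When the optimal risk is small, a different partition gives a better bound.

\begin{lemma}\label{lem:local}
For $I=\{i_0,\ldots,K\}$ with $i_0\ge0$, the condition of Lemma \ref{lem:oracle} holds with
\begin{align*}
\Gamma=r^{1/3}+\log\left(N/\max\{1,i_0\}\right).
\end{align*}
\begin{proof}
For $i\ge1$, let $b_i=\sum_\omega\theta^2\chi_i^2$, which is nondecreasing, and $d_i=N/(2i)$, which is decreasing. For $i\le k$, we have $N\ip{v_i}{v_k}=d_k$, and hence $\|\lambda_i-\lambda_k\|^2=d_i-d_k$. Proposition \ref{prop:resp} gives
\begin{align}
\|a_i\|^2\asymp b_i+d_i,\qquad\ip{a_i}{a_k}\gtrsim b_i+d_k,\qquad
\sum_s\|a_{k_s}-a_{k_{s-1}}\|^2\lesssim b_k+d_i,\label{eq:chain}
\end{align}
where $\{k_s\}$ is any increasing sequence in $[i,k]$.

Split the positive indices of $I$ into the interval where $d_i\ge b_i$ and the interval where $d_i<b_i$. On each of them, $\max\{b_i,d_i\}$ is monotone. We divide each further into the intervals $B_j$ on which $\max\{b_i,d_i\}\in(s_j/2,s_j]$, where $s_j$ is a power of two. If $0\in I$, we add the block $\{0\}$ with $s_j=N$. The values $\max\{b_i,d_i\}$ differ by a factor of at most $(K/\max\{1,i_0\})^4$, so $J\lesssim\log(N/\max\{1,i_0\})$.

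By \eqref{eq:chain}, we have $r\le D_j^2\lesssim s_j$, and all inner products within $B_j$ are at least $cs_j$. The greedy nets allow $\alpha_j=2$ and $V_j=C\sqrt{s_j}$. Hence,
\begin{align*}
\Phi(p)\lesssim J+\sum_j(P_j^2s_j)^{1/3}.
\end{align*}

Call a block heavy if $P_js_j>C_1r$, where $C_1$ is a large constant. Each power of two occurs at most twice among the $s_j$. Thus, the other blocks contribute at most $\sum_j(C_1^2r^2/s_j)^{1/3}\lesssim r^{1/3}$ to the sum.

Let $a_H$ be the sum of $p_ia_i$ over the heavy blocks, and let $P_H$ be their total mass. By \eqref{eq:pos} and \eqref{eq:opt},
\begin{align*}
\|a_H\|^2\le\ip{a_H}{a_p}&=\ip{a_H}{a_*}+\ip{a_H}{a_p-a_*}\\
&\le P_Hr+\ip{a_p-a_*}{a_*}+\tfrac12\|a_H\|^2+\tfrac12\|a_p-a_*\|^2.
\end{align*}
Using \eqref{eq:pos} again, we get
\begin{align*}
c\sum_{j\text{ heavy}}P_j^2s_j\le\|a_H\|^2\le2P_Hr+\cE(p)\le\frac2{C_1}\sum_{j\text{ heavy}}P_j^2s_j+\cE(p).
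\end{align*}
With $C_1=4/c$, this gives $\sum_{j\text{ heavy}}P_j^2s_j\lesssim\cE(p)$. By H\"older's inequality, the heavy blocks contribute at most $CJ^{2/3}\cE(p)^{1/3}\lesssim J+\sqrt{J\cE(p)}$.
\end{proof}
\end{lemma}

We can now compare the fitted windows with the best window for the realized noise.

\begin{theorem}\label{thm:upper}
For every $f\in\mathbb{R}^N$ and $t\ge1$, each of the following holds with probability at least $1-e^{-t}$:
\begin{align*}
\ell(\hat g)-\min_{w\in\cV}\ell(w)&\lesssim\sigma^2\left(\min\left\{N^{1/4},\,(R_\cU/\sigma^2)^{1/3}+\log N\right\}+t\right),\\
\ell(\hat w)-\min_{w\in\cW}\ell(w)&\lesssim\sigma^2\left((R_\cW/\sigma^2)^{1/3}+\log N+t\right).
\end{align*}
The same bounds with $t=0$ hold for $\E\,\ell(\hat g)-R_\cU$ and $\E\,\ell(\hat w)-R_\cW$, respectively.
\begin{proof}
We apply Lemmas \ref{lem:oracle}--\ref{lem:local}. For $\hat g$, we take $I=\{0,\ldots,K\}$, so that $r=R_\cU$ by Proposition \ref{prop:center}. For $\hat w$, we take $I=\{1,\ldots,K\}$, so that $r=R_\cW$.
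\end{proof}
\end{theorem}

\subsection{Arbitrary Sampling Points}

For bounded signals, the exponent $1/4$ does not rely on the cyclic structure. Suppose that each index $n$ ranks the other indices as $\nu(n,1),\ldots,\nu(n,N-1)$. We assume that, for every $i$, each index is among the first $i$ neighbors of at most $\kappa i$ indices. By Stone's cone argument \cite{stone}, this holds for distinct points of a Euclidean space ranked by distance, with $\kappa$ depending only on the dimension. Let
\begin{align*}
(A_iy)_n=\frac1i\sum_{k=1}^iy_{\nu(n,k)},\qquad A_p=\sum_{i=1}^{N-1}p_iA_i.
\end{align*}
As $p$ ranges over the simplex, $A_p$ ranges over all leave-one-out nearest neighbor averages with nonincreasing weights.

\begin{theorem}\label{thm:nn}
Let $\|f\|_\infty\le M\sigma$, and let $\hat p$ minimize $\|y-A_py\|^2$ over the simplex. With probability at least $1-2/N$,
\begin{align*}
\|A_{\hat p}y-f\|^2\le\min_p\|A_py-f\|^2+C\sigma^2N^{1/4}\log^{3/2}N,
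\end{align*}
where $C$ depends only on $\gamma$, $\kappa$ and $M$.
\begin{proof}
Here, all constants may depend on $\gamma,\kappa,M$. Let $\Delta=A_{\hat p}-A_p$. Optimality gives $\|y-A_{\hat p}y\|^2+\|\Delta y\|^2\le\|y-A_py\|^2$, which rearranges to
\begin{align*}
\|A_{\hat p}y-f\|^2-\|A_py-f\|^2\le G(\Delta),\qquad G(Q)=2\xi^TQy-\|Qy\|^2.
\end{align*}
Let $Q$ be fixed, with zero diagonal and $\|Q\|_{\mathrm{op}}\lesssim1$. Then
\begin{align*}
G(Q)=\xi^T(2Q-Q^TQ)\xi+2\xi^T(Q-Q^TQ)f-\|Qf\|^2
\end{align*}
has mean $-s^2$, where $s^2=\|Q\|_F^2+\|Qf\|^2$. By \eqref{eq:HW}, $G(Q)\le-s^2+C(s\sqrt t+t)\le C't$ with probability at least $1-e^{-t}$.

Let $m=\lceil N^{1/4}\sqrt{\log N}\rceil$. Group the indices $i$ by the value of $\lfloor m\log i/\log N\rfloor$, and let $c(i)$ be the smallest index in the group of $i$. Since $\|(A_i-A_{i-1})y\|\le2\sqrt N\|y\|_\infty/i$, we have
\begin{align*}
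\|(A_i-A_{c(i)})y\|\le2\sqrt N\|y\|_\infty(\log N)/m.
\end{align*}
Given $p$, round the mass of the group represented by $c$ to an adjacent multiple $\tilde p_c$ of $1/N$, independently and without bias. Also draw independent indices $i_1,\ldots,i_m$ from $p$. The matrix
\begin{align*}
\sum_c\tilde p_cA_c+\frac1m\sum_{s=1}^m(A_{i_s}-A_{c(i_s)})
\end{align*}
has mean $A_p$ and zero diagonal. It belongs to a fixed set of at most $(N+1)^{2m}$ matrices. Its operator norm is $O(1)$, because each $A_i$ has row sums $1$ and column sums at most $\kappa$.

Let $Q$ be the difference of independent such matrices for $\hat p$ and $p$, and let $\E'$ denote expectation over this randomization. With probability at least $1-2/N$, we have $\|y\|_\infty^2\lesssim\log N$, and $G(Q)\le Cm\log N$ for all possible values of $Q$. On this event,
\begin{align*}
G(\Delta)=\E'G(Q)+\E'\|(Q-\Delta)y\|^2\le C\left(m\log N+\frac{N\log^3N}{m^3}\right),
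\end{align*}
and the choice of $m$ gives the claim.
\end{proof}
\end{theorem}

\section{Minimax Regret}

We return to the cyclic model and take the noise to be Gaussian.

\subsection{Reduction to Wiener Filters}

The next lemma bounds the regret of every estimator from below through a family of Gaussian signals. We express estimators in the frequency coordinates.

\begin{lemma}\label{lem:bayes}
Let $\sigma=1$, $d\ge1$, $m\ge0$, and let $\cG$ be a class of windows. Let $\lambda^\tau=\lambda^0+\sum_{j=1}^m\tau_j\phi_j$ be functions on $\Omega$ with $0\le\lambda^0<1$ and $\sum_\omega\lambda^0\le d$. Suppose that, for all $\tau\in[-1,1]^m$ and $b\in\mathbb{R}^m$:
\begin{itemize}
\item[(i)] $\lambda^\tau$ agrees with the response of a window in $\cG$ at all $\omega\ne0$;
\item[(ii)] $|\lambda^\tau-\lambda^0|\le\frac12\min\{\lambda^0,1-\lambda^0\}$;
\item[(iii)] $\sum_\omega(\sum_jb_j\phi_j)^2/(1-\lambda^0)^2\le\|b\|^2$.
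\end{itemize}
Draw the $\tau_j$ independently with density $\cos^2(\pi\tau_j/2)$ on $[-1,1]$. Given $\tau$, draw the $\theta(\omega)$ independently from $\mathcal N(0,\lambda^\tau/(1-\lambda^\tau))$. For an estimator $x$, let $\tilde x$ be its projection onto the ball with center $\lambda^0z$ and radius $2\sqrt d$. Then
\begin{align*}
\sup_{f:\,R_\cG\le4d}\left(\E\|x-\theta\|^2-R_\cG\right)_+
\ \ge\ \E\|\tilde x-\lambda^\tau z\|^2-C
\ \ge\ c\sum_{j=1}^m\|\phi_j\|^2-C,
\end{align*}
where the middle expectation includes the prior.
\begin{proof}
Given $\tau$, the $z(\omega)$ are independent $\mathcal N(0,1/(1-\lambda^\tau))$. Given $(\tau,z)$, the $\theta(\omega)$ are independent $\mathcal N(\lambda^\tau z,\lambda^\tau)$. Hence,
\begin{align}
\E\|\tilde x-\theta\|^2=\E\sum_\omega\lambda^\tau+\E\|\tilde x-\lambda^\tau z\|^2.\label{eq:post}
\end{align}
By (i), $R_\cG\le Q$, where $Q=1+\sum_\omega[(1-\lambda^\tau)^2\theta^2+(\lambda^\tau)^2]$. Given $\tau$, $Q$ has mean $1+\sum_\omega\lambda^\tau\le5d/2$ and variance $O(d)$.

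Let $X=\|\theta-\lambda^0z\|^2$. Given $\tau$, the coordinates of $\theta-\lambda^0z$ are independent centered Gaussians. By (ii), their variances are $\lambda^\tau+(\lambda^\tau-\lambda^0)^2/(1-\lambda^\tau)\le2\lambda^0$. Thus, $X$ has conditional mean at most $2d$ and conditional variance $O(d)$.

Let $G=\{Q\le4d,\ X\le4d\}$. The Chebyshev and Cauchy--Schwarz inequalities give $\Pr(G^c)\lesssim1/d$ and $\E[X\mathbf 1_{G^c}]\lesssim1$. We always have $\|\tilde x-\theta\|^2\le8d+2X$. On $G$, we have $\|\tilde x-\theta\|\le\|x-\theta\|$ and $R_\cG\le4d$. Therefore,
\begin{align*}
\E\left[(\|x-\theta\|^2-R_\cG)\mathbf 1_{\{R_\cG\le4d\}}\right]\ge\E\|\tilde x-\theta\|^2-C-\E Q.
\end{align*}
The event $\{R_\cG\le4d\}$ depends only on $\theta$. Together with \eqref{eq:post}, this proves the first inequality.

For the second, let $s_j$ be the derivative in $\tau_j$ of the logarithm of the joint density of $(\tau,z)$, i.e.,
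\begin{align*}
s_j=-\pi\tan(\pi\tau_j/2)+\frac12\sum_\omega\phi_j\left(z^2-\frac1{1-\lambda^\tau}\right).
\end{align*}
Let $W=z\sum_js_j\phi_j$ and $F=\sum_j\sum_\omega\phi_j^2/(1-\lambda^0)$. The density vanishes at $\tau_j=\pm1$, and $\tilde x$ depends only on $z$. Integration by parts in each $\tau_j$ gives
\begin{align*}
\E\ip{\tilde x-\lambda^\tau z}{W}=\sum_j\E\|\phi_jz\|^2\asymp F.
\end{align*}
For $b\in\mathbb{R}^m$, the tangent terms of $\sum_jb_js_j$ have second moment $\pi^2\|b\|^2$. Given $\tau$, the remaining part is a linear combination of independent centered chi-square variables. By (ii) and (iii), its variance is $O(\|b\|^2)$, and hence its fourth moment is $O(\|b\|^4)$. Conditioning on $\tau$ and using the Cauchy--Schwarz inequality, we get
\begin{align*}
\E\Big[z(\omega)^2\Big(\sum_jb_js_j\Big)^2\Big]\lesssim\frac{\|b\|^2}{1-\lambda^0(\omega)}.
\end{align*}
Taking $b_j=\phi_j(\omega)$ and summing over $\omega$ yields $\E\|W\|^2\lesssim F$. One more use of the Cauchy--Schwarz inequality gives $\E\|\tilde x-\lambda^\tau z\|^2\gtrsim F\ge\sum_j\|\phi_j\|^2$.
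\end{proof}
\end{lemma}

\subsection{A Family of Tapered Wiener Filters}

We perturb a triangular window by small oscillations. These would make its response negative at some frequencies, so we also add a narrow peak with a positive response.

We use the following estimates. If a symmetric sequence $\varphi$ has sum zero and is supported on $|k|\le H$, then
\begin{align}
|\lambda_\varphi|\le2\|\varphi\|_1\chi_H,\qquad\sum_{\omega\ne0}\lambda_\varphi^2/\chi_H^2\lesssim N\|\varphi\|^2.\label{eq:pert}
\end{align}
The first follows from $\lambda_\varphi=\sum_k\varphi_k(\cos k\omega-1)$. For the second, we use Parseval's identity on $|\omega|>1/H$. There are at most $N/H$ other nonzero frequencies, and each contributes at most $4\|\varphi\|_1^2\lesssim H\|\varphi\|^2$.

\begin{lemma}\label{lem:family}
For every integer $3\le m\le N^{1/4}$, the conditions of Lemma \ref{lem:bayes} can be met with $\cG=\cU$, $\sum_\omega\lambda^0\lesssim m^3$ and $\sum_j\|\phi_j\|^2\gtrsim m$.
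\begin{proof}
Let $h=\lceil N/m^4\rceil$ and $H=4mh$. Then $4N/m^3\le H\le8N/m^3\le K$. Let $T_k=(H-|k|)_+/H^2$ be the triangular window. Its response is a normalized Fej\'er kernel, so $\lambda_T\ge0$. By Proposition \ref{prop:resp}(a),
\begin{align*}
1-\lambda_T=H^{-2}\sum_{i=1}^{H-1}2iu_i\gtrsim\chi_H.
\end{align*}
Let $G\in\cU$ have the response $\lambda_G=(1+4h^2\sin^2(\omega/2))^{-1}$, as in Proposition \ref{prop:geo}, and let $g=(1-1/m)T+G/m$. We set $\lambda^0=\lambda_g$ at $\omega\ne0$ and $\lambda^0(0)=0$. Then
\begin{align}
\lambda^0\ge\lambda_G/m\ \ \text{and}\ \ 1-\lambda^0\gtrsim\chi_H\quad(\omega\ne0),\qquad
\sum_\omega\lambda^0\lesssim\frac NH+\frac N{mh}\lesssim m^3.\label{eq:base}
\end{align}

Let $\psi$ vanish outside $[0,4h]$ and interpolate linearly between the values $0,h,-h,0$ at the points $0,h,3h,4h$. For a small absolute constant $\epsilon_0\in(0,1/2]$, define
\begin{align*}
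\varphi^{(j)}_k=\epsilon_0H^{-2}\psi(|k|-4h(j-1)),\qquad\phi_j=\lambda_{\varphi^{(j)}},\qquad1\le j\le m.
\end{align*}
These sequences are symmetric, have sum zero and have disjoint supports in $|k|\le H$. Moreover,
\begin{align*}
\|\phi_j\|^2=N\|\varphi^{(j)}\|^2\asymp\epsilon_0^2Nh^3/H^4\asymp\epsilon_0^2.
\end{align*}
Hence, (iii) follows from \eqref{eq:pert} and \eqref{eq:base} when $\epsilon_0$ is small.

Let $\varphi=\sum_j\tau_j\varphi^{(j)}$. Its increments are at most $\epsilon_0H^{-2}$ in absolute value, while $g$ decreases by at least $H^{-2}/2$ at each step of $[0,H]$. Thus, $g+\varphi\in\cU$, which gives (i).

Finally, $\|\varphi\|_1\lesssim\epsilon_0/m$. Since $\varphi$ is piecewise linear with $O(m)$ pieces, $\|\nabla^2\varphi\|_1\lesssim\epsilon_0m/H^2$. Therefore,
\begin{align*}
|\lambda_\varphi|/\lambda_G\le\|\varphi\|_1+h^2\|\nabla^2\varphi\|_1\lesssim\epsilon_0/m.
\end{align*}
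With \eqref{eq:pert} and \eqref{eq:base}, this gives $|\lambda_\varphi|\lesssim\epsilon_0\min\{\lambda^0,1-\lambda^0\}$. Hence, (ii) holds when $\epsilon_0$ is small.
\end{proof}
\end{lemma}

\subsection{Exact Rates}

\begin{definition}
For Gaussian noise, the minimax regrets with known and unknown variance are
\begin{align*}
\mathcal M(\rho)=\inf_x\ \sup_{\sigma=1,\ f:\,R_\cU\le\rho}\left(\E\|x-f\|^2-R_\cU\right),\qquad
\mathcal M'(\rho)=\inf_x\ \sup_{\sigma>0,\ f:\,R_\cU\le\rho\sigma^2}\frac{\E\|x-f\|^2-R_\cU}{\sigma^2},
\end{align*}
where $x$ ranges over all measurable functions of $y$.
\end{definition}

We are ready to prove \eqref{eq:rates}.

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho_0$ such that, for all odd $N$ and $\rho_0\le\rho\le N$,
\begin{align*}
\mathcal M(\rho)\asymp\min\{\rho^{1/3},N^{1/4}\},\qquad\mathcal M'(\rho)\asymp\rho^{1/3}+\frac{\rho^2}N.
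\end{align*}
In particular, for known $\sigma$, the minimax regret over all $f\in\mathbb{R}^N$ is of order $\sigma^2N^{1/4}$, and $\hat g*y$ attains it.
\begin{proof}
\emph{Upper bounds.} Let $R_\cU\le\rho\le N/2$. By Proposition \ref{prop:center},
\begin{align}
R_\cW\le2\rho,\qquad R_\cW-R_\cU\le2\rho^2/N,\qquad w_1^*=\sum_i\frac{p_i^*}{2i}\le\frac{2\rho}N.\label{eq:gap}
\end{align}
Let $i_0=\lceil N/\rho^2\rceil$. By the last inequality, $p^*$ has mass at most $4/\rho$ on $i<i_0$. We delete this mass and renormalize. By \eqref{eq:pos}, the resulting window has risk at most $R_\cW(1-4/\rho)^{-2}\le R_\cW+C$.

Now minimize $L$ over $\operatorname{conv}\{v_{i_0},\ldots,v_K\}$, which does not require $\sigma$. Since $\log(N/i_0)\le2\log\rho$, Lemmas \ref{lem:oracle} and \ref{lem:local} bound the regret by $C(\rho^{1/3}+\rho^2/N)$. For $\rho>N/2$, the estimator $x=y$ has regret at most $N\le4\rho^2/N$. This proves the upper bound on $\mathcal M'$. Since $\mathcal M\le\mathcal M'$, it also proves the upper bound on $\mathcal M$ for $\rho\le\sqrt N$. For $\rho>\sqrt N$, we use $\hat g$ and Theorem \ref{thm:upper}.

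\emph{Lower bound for known variance.} Let $d=\rho/4$ and $m=\lfloor c_1\min\{\rho^{1/3},N^{1/4}\}\rfloor$. For a small constant $c_1$, the family in Lemma \ref{lem:family} has $\sum_\omega\lambda^0\le d$. Lemma \ref{lem:bayes} bounds the positive part of the worst-case regret from below by $cm-C$. Since $m\ge\lfloor c_1\rho_0^{1/4}\rfloor$, a large enough $\rho_0$ gives $\mathcal M(\rho)\gtrsim m$.

\emph{Lower bound for unknown variance.} Let $x$ have worst-case normalized regret $A$. We already know that $A\ge\mathcal M(\rho)\gtrsim1$. Apply Lemma \ref{lem:bayes} with $m=0$, $d=\rho/4$ and the constant function $\lambda^0=\mu=\rho/(4N)$. Condition (i) holds for the mixture of $v_0$, with weight $\mu$, and the uniform window. We obtain
\begin{align*}
\E\|\tilde x-\mu z\|^2\le A+C,
\end{align*}
where the coordinates of $z$ are independent $\mathcal N(0,1/(1-\mu))$.

This is also the law of the data when $f=0$ and $\sigma^2=1/(1-\mu)\le4/3$. In that case $R_\cU=\sigma^2$, so $\E\|x\|^2\le4(A+1)/3$. On the other hand, $\|\tilde x-\mu z\|=\min\{\|x-\mu z\|,2\sqrt{\mu N}\}$, which implies
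\begin{align*}
\|x\|+\|\tilde x-\mu z\|\ge\mu\min\{\|z\|,\sqrt N\}.
\end{align*}
Squaring and taking expectations gives $A\gtrsim\mu^2N\asymp\rho^2/N$. Thus, $A\gtrsim\min\{\rho^{1/3},N^{1/4}\}+\rho^2/N$. This is the claimed order, because $\rho^{1/3}\le\rho^2/N$ whenever $\rho^{1/3}>N^{1/4}$.

The last statement is the case $\rho=N$, by Proposition \ref{prop:center} and Theorem \ref{thm:upper}.
\end{proof}
\end{theorem}

\begin{remark}
Tapering is essential for the exponent $1/4$. If the benchmark $\cG$ consists of all windows, the minimax regret is at least $c\sigma^2\sqrt N$ for large $N$. To see this, take an even $H\asymp\sqrt N$, and repeat the construction of Lemma \ref{lem:family} with $m=H/2$, $g=\frac34v_0+\frac14v_H$ and
\begin{align*}
\varphi^{(j)}_k=\frac{\epsilon_0}H\left(\mathbf 1_{\{|k|=2j-1\}}-\mathbf 1_{\{|k|=2j\}}\right).
\end{align*}
Condition (i) holds for $\epsilon_0\le1/8$. Since $\lambda_g\ge1/2$ and $1-\lambda_g\gtrsim\chi_H$, conditions (ii) and (iii) follow from \eqref{eq:pert} for small $\epsilon_0$. Lemma \ref{lem:bayes} then applies with $d=N$ and $\|\phi_j\|^2\asymp\epsilon_0^2$.
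\end{remark}

By Theorem \ref{thm:upper} and \eqref{eq:gap}, the tuning-free projection $\hat w$ attains the order of $\mathcal M'(\rho)$ simultaneously for all $\log^3N\le\rho\le N/2$. Likewise, $\hat g$ attains the order of $\mathcal M(\rho)$ for all $\log^3N\le\rho\le N$. Below $\log^3N$, our optimal estimator uses the value of $\rho$. The two minimax rates agree for $\rho\le N^{3/5}$. In this range, which covers samples of a fixed piecewise smooth signal for large $N$, neither the zero center weight nor the unknown noise level affects the order of the minimax regret.

\end{document}
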